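# How Many Dimensions Does It Take to Turn Hyperplane Queries into Point Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider embeddings that let a Euclidean nearest neighbor index answer *hyperplane* queries. Given $N$ unit vectors and $N$ hyperplanes through the origin in $\mathbb R^d$, the embedding must rank the vectors by their distance to each hyperplane, up to an additive error $\varepsilon\le 1/2$. We show that the worst-case dimension required is
$$m^*=\min\{d^2,\ d/\varepsilon^4,\ (\ln N)/\varepsilon^4\},$$
up to a factor polylogarithmic in $m^*$, provided $\ln N$ exceeds a fixed power of $\log m^*$. The lower bound allows arbitrary real-valued maps, chosen after seeing all points and all queries. The upper bound is attained by random binary codes. In particular, for unrestricted $N$, the quadratic embedding of Jain, Vijayanarasimhan and Grauman is optimal up to logarithms even at error $d^{-1/4}$.

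## 1 Introduction

Margin-based active learning repeatedly asks for the unlabeled point closest to a hyperplane. Since good indexes exist for point queries, it is natural to convert one kind of query into the other. Jain, Vijayanarasimhan and Grauman [1] do so by sending a point $x$ to $xx^T$ and a normal $w$ to $-ww^T$. The resulting ranking is exact, but the dimension grows from $d$ to $d^2$. They reduce the cost by sampling, and argue informally that random projection has limited value.

How far can this embedding be compressed if a small error is acceptable? For point queries, $O(\min\{d,\varepsilon^{-2}\ln N\})$ dimensions preserve inner products to within $\varepsilon$. Projecting the quadratic embedding costs $\varepsilon^{-4}$ instead, because distances $0$ and $\varepsilon$ become scores $0$ and $\varepsilon^2$. This could be an artifact of squaring. An index needs only the correct order, and an order can be far cheaper to represent than the values behind it.

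We show that the fourth power is necessary. We determine the joint dependence on $d$, $N$ and $\varepsilon\le1/2$ up to polylogarithmic factors, whenever $N$ is at least quasi-polynomial in the answer. The hard instance consists of random points and random hyperplanes.

The proof first finds a region where an arbitrary order-preserving score has controlled magnitude. It then extracts the quadratic part of the score in that region, and shows that this part must have high rank.

## 2 Related Work

We review work on hyperplane search, dimension reduction and sign-rank, and then the techniques we borrow.

**Hyperplane search.** The embedding in [1] builds on that of Basri et al. [2], and Huang et al. [3] use a quadratic embedding for unnormalized data. Liu et al. [4] multiply the two bits of the H-Hash function of [1]. Our upper bound combines their bit with a standard uniform convergence argument, in the spirit of [5]. For line queries, Xie et al. [6] show that a fixed embedding reproducing squared distances exactly, up to an affine rescaling, needs quadratic dimension. We allow errors and constrain only the order.

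**Dimension reduction.** Larsen and Nelson [7] prove that the Johnson–Lindenstrauss lemma is optimal. The closest bound to ours follows from Alon's theorem on perturbed identity matrices [8]. For large $d$ and $N$, approximating the *values* $(x\cdot w)^2$ to within $\varepsilon^2$ requires rank $\Omega(\varepsilon^{-4}\ln N/\ln(1/\varepsilon))$. That argument does not apply to rankings, since the pattern of the identity matrix can be realized on a circle. It also needs $N$ nearly orthogonal vectors, so it does not reach $d/\varepsilon^4$.

**Sign-rank.** Our lower bound concerns the sign-rank of a partial matrix. Quadratic embeddings are a standard source of upper bounds in that area [9]. The average-margin form of Forster's method [10, 11] cannot exceed $O(\varepsilon^{-2})$ here, because the quadratic embedding has margin $\Omega(\varepsilon^2)$. Topological methods appear in [12, 13], and we use the argument of [12] when $\varepsilon$ is large. We know of no earlier lower bound for our problem that grows faster than $\varepsilon^{-2}$.

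**Borrowed techniques.** We use Forster's normalization [10], Alon's entrywise powers [8], the sampling method of Goldreich, Goldwasser and Ron [14], and Haagerup and Pisier's iteration of the matrix Khintchine inequality [15]. Comparing orthogonal pairs with pairs correlated in either direction is familiar from the gap orthogonality problem [16].

## 3 Approach

As in [1], points $x$ and normals $w$ are unit vectors, and the distance from $x$ to the hyperplane is $|x\cdot w|$.

**Definition 3.1.** *Maps $f,g$ from a set of points and a set of normals into $\mathbb R^m$ form an $\varepsilon$-faithful embedding if*
$$|x\cdot w|+\varepsilon<|x'\cdot w|\quad\Longrightarrow\quad \|f(x)-g(w)\|<\|f(x')-g(w)\|.$$
*Let $M(d,N,\varepsilon)$ be the least $m\geq1$ for which every instance in $\mathbb R^d$ with at most $N$ points and $N$ normals has such an embedding.*

Equivalently, in every sub-pool of the points, each nearest neighbor of $g(w)$ is within $\varepsilon$ of optimal.

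**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $d,N\ge2$ and $0<\varepsilon\le1/2$:*

1. *$M(d,N,\varepsilon)\le Cm^*$.*
2. *If $\ln N\ge(\log_2m^*)^C$, then $M(d,N,\varepsilon)\ge m^*/\big(C(\log_2m^*)^C\big)$.*

Sec. 3.1 collects the tools and Sec. 3.2 proves part 1. Secs. 3.3–3.6 develop the lower bound, which is assembled in Sec. 4. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Background

We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A *coupling* is a joint law of two standard Gaussian vectors $z,v\in\mathbb R^n$. Its *energy* is the second moment of its density with respect to the independent coupling. Expectations and $L^p$ norms refer to independent vectors unless a coupling is named. We use three known facts.

**(F1) Forster's theorem [10].** Given at least $m$ vectors $f_i\in\mathbb R^m$, every $m$ of them independent, there is an invertible $B$ such that the vectors $u_i=Bf_i/\|Bf_i\|$ satisfy $\operatorname{avg}_i u_iu_i^T=I/m$.

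**(F2) Gaussian pairs.** For the jointly Gaussian coupling with $\mathbb E\,zv^T=S$, the Hanson–Wright inequality gives
$$\Pr[|z\cdot v-\operatorname{tr}S|>\tau n]\le2e^{-c\tau^2n}\qquad(0<\tau\le1).$$
If $\|S\|_{op}\le\kappa\le1/2$, its energy is $\det(I-SS^T)^{-1}\le e^{2\kappa^2n}$.

**(F3) Gaussian series.** For independent standard Gaussians $z_j$ and $D_1\times D_2$ matrices $Q_j$,
$$\mathbb E\Big\|\sum z_jQ_j\Big\|_{op}^2\le C\ln(D_1+D_2)\max\Big\{\Big\|\sum Q_jQ_j^T\Big\|_{op},\Big\|\sum Q_j^TQ_j\Big\|_{op}\Big\}$$
[17, Ch. 4]. Also, for a Gaussian chaos $\sum z_jv_lQ_{jl}$ with values in any normed space, the $L^2$ norm is at most $C$ times the $L^1$ norm [18, Sec. 3.2].

We also need two elementary lemmas.

**Lemma 3.3.** *Let $h,\Gamma\ge1$. Suppose $\phi(t)=\sum_jc_jt^j$ has $|c_j|\le2^{h+1}$, and $|\phi|\le\Gamma$ on $[-\frac12,\frac12]$. Then its first four derivatives are at most $Ch^4\Gamma$ in absolute value on $[-\frac14,\frac14]$.*

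*Proof.* Truncate at degree $Ch$, so that the tail and its first four derivatives are at most $1$ on $[-\frac12,\frac12]$. Apply Bernstein's inequality to the truncation four times, on nested intervals. $\square$

For a finite alphabet $\Sigma$ and a measurable payoff $H\in[-1,1]$, define
$$\operatorname{val}(\mu,\nu)=\sup_{f,g}\ \mathbb E_{x\sim\mu,\,w\sim\nu}H(x,w,f(x),g(w)),$$
where $f,g$ are measurable maps into $\Sigma$.

**Lemma 3.4.** *If $\hat\mu,\hat\nu$ are the empirical laws of independent samples of size $R$, then*
$$\mathbb E\operatorname{val}(\hat\mu,\hat\nu)\le\operatorname{val}(\mu,\nu)+CR^{-1/4}\sqrt{\ln(2R|\Sigma|)}.$$

*Proof.* It suffices to replace one measure at a time. Let $x_1,\dots,x_R$ be the sample from $\mu$, and put $k=\lceil\sqrt R\rceil$. A *sketch* is a list of $k$ pairs $(i_t,a_t)\in[R]\times\Sigma$. It defines
$$g(w)=\arg\max_b\sum_tH(x_{i_t},w,a_t,b),\qquad \Psi(x)=\max_a\mathbb E_wH(x,w,a,g(w)),$$
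with ties broken in a fixed order.

Take an optimal $f$ for $(\hat\mu,\nu)$, draw the $i_t$ uniformly, and set $a_t=f(x_{i_t})$. By Hoeffding's inequality, for each $w$ the response $g(w)$ loses at most $C\sqrt{\ln(2|\Sigma|)/k}$ in expectation. So some sketch has $\operatorname{avg}_i\Psi(x_i)$ within this amount of $\operatorname{val}(\hat\mu,\nu)$.

Now fix a sketch and condition on the sample points it names. The other $\Psi(x_i)$ are independent, with mean at most $\operatorname{val}(\mu,\nu)$. There are $(R|\Sigma|)^k$ sketches, so the expected maximum of $\operatorname{avg}_i\Psi(x_i)$ is at most
$$\operatorname{val}(\mu,\nu)+2k/R+C\sqrt{k\ln(2R|\Sigma|)/R}.\qquad\square$$

### 3.2 An Upper Bound from Binary Codes

*Proof of Theorem 3.2, part 1.* The embedding of [1] gives $M\le d^2$. For the other two terms, draw independent Gaussian vectors $u_i,v_i$ and let $s_i(x)=\operatorname{sign}(u_i\cdot x)\operatorname{sign}(v_i\cdot x)$. Then
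$$\mathbb E\,s_i(x)s_i(w)=\big(\tfrac2\pi\arcsin(x\cdot w)\big)^2.$$
Increasing $|x\cdot w|$ by more than $\varepsilon$ increases this mean by more than $4\varepsilon^2/\pi^2$.

Consider the average over $i\le m$. Its largest deviation from the mean, over the $N^2$ pairs, has expectation $O(\sqrt{(\ln N)/m})$. This expectation is also $O(\sqrt{d/m})$, since products of four halfspaces in $\mathbb R^{2d}$ have VC dimension $O(d)$. Hence $f(x)=(s_i(x))_i$ and $g(w)=-(s_i(w))_i$ are faithful with positive probability when $m\ge C\min\{d,\ln N\}/\varepsilon^4$. $\square$

### 3.3 The Hard Instance

Put $L=\min\{d,\ln N\}$ and $h=\lceil\log_2m^*\rceil$. Let $A\ge10$ be a constant, to be fixed in Sec. 4. By the choice of $C$ in the theorem, we may assume that $h$ is large and that $L\ge h^{2A}$.

If $d^2<L/\varepsilon^4$, we increase $\varepsilon$ until equality holds. This preserves $m^*$, cannot increase $M$, and leaves $\varepsilon\le d^{-1/4}\le1/2$. So we may assume $m^*=L/\varepsilon^4\le d^2$.

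**Claim 3.5.** *$M(d,N,\varepsilon)\ge\lfloor L/4\rfloor-1$.*

*Proof.* Let $k=\lfloor L/4\rfloor$, and take a symmetric $0.1$-net of $S^{k-1}$ of size at most $2\cdot21^k\le N$. For $u$ in the net, use $x_u=(1,u)/\sqrt2$ as both a point and a normal. Given a faithful embedding in $\mathbb R^M$, put $\hat f=(f,\|f\|^2)$ and $\hat g=(-2g,1)$. The map
$$\Phi(y)=\sum_u(0.2-\|y-u\|)_+\,\big(\hat f(x_u)-\hat f(x_{-u})\big)$$
is odd and continuous on $S^{k-1}$. If the net point $v$ is within $0.1$ of $y$, every contributing $u$ has $|x_u\cdot x_v|-|x_{-u}\cdot x_v|=u\cdot v>\varepsilon$. Thus $\Phi(y)\cdot\hat g(x_v)>0$, so $\Phi$ has no zero. The Borsuk–Ulam theorem gives $M+1\ge k$. $\square$

This proves the lower bound when $\varepsilon>h^{-A}$. From now on $\varepsilon\le h^{-A}$. Set
$$n=\big\lceil\max\{L,\sqrt L/\varepsilon^2\}\big\rceil,\quad m=\lfloor m^*/h^{2A}\rfloor,\quad p=L/h^3,\quad\delta=e^{-L/(10h)},\quad\eta=e^{-n\varepsilon^2/h^3}.$$
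These choices give
$$\sqrt{m^*}\le n\le d,\qquad L\le n\le2L/\varepsilon^2,\qquad h^A\le n\varepsilon^2\le2L/h^A.\tag{1}$$
Also $8m\le2^h$ and $n\le2^{h+1}$, while every fixed positive power of $\delta$ or $\eta$ is $2^{-\omega(h)}$. We write $a\lesssim b$ for $a\le h^Cb$, where **$C$ does not depend on $A$**.

Suppose, for a contradiction, that $M(d,N,\varepsilon)\le m-2$.

Call $x,w\in\mathbb R^n$ *near* if $|x\cdot w|\le\varepsilon n$, and *far* if $|x\cdot w|\ge4\varepsilon n$. The *violation* of a score $J(x,w)$ is
$$V=\max(-J,0)\,\mathbf 1_{\rm near}+\max(J,0)\,\mathbf 1_{\rm far}.$$

**Claim 3.6.** *There are measurable maps $f,g$ from $\mathbb R^n$ to the unit ball of $\mathbb R^m$ such that, for independent standard Gaussians $x,w$, the score $J=f(x)\cdot g(w)$ satisfies $\mathbb EJ\ge1/(4m)$ and $\mathbb EV\le\delta$.*

*Proof.* Draw $R=\lceil e^{L/h}\rceil\le N$ Gaussian points and as many Gaussian normals. Since $L\le n$, with probability at least $0.9$ all their norms lie in $[0.9\sqrt n,1.1\sqrt n]$. After normalization, near pairs then have distance below $1.3\varepsilon$ and far pairs have distance above $3.3\varepsilon$.

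Take a faithful embedding in $\mathbb R^{m-2}$. For each $w$, choose $\theta(w)$ so that $\theta(w)-\|f(x)-g(w)\|^2$ is positive on near points and negative on far points. This score is an inner product in $\mathbb R^m$. Perturb its vectors into general position, apply (F1) to the point vectors and $B^{-T}$ to the query vectors, and normalize. The resulting score on the sample has no violation and has mean square $1/m$.

Apply Lemma 3.4 with payoff $\delta J^2-V$. Let $\Sigma$ be a $\delta^2$-net of the unit ball that contains $0$ and has $\ln|\Sigma|\le mL$. Rounding to $\Sigma$ costs at most $6\delta^2$, and the error term of the lemma is at most $\delta^2$. The sample value is always nonnegative. So the Gaussian value is at least $0.9\delta/m-7\delta^2>\delta/(2m)$.

Hence some $f,g$ have $\mathbb EJ^2\ge1/(2m)$ and $\mathbb EV\le\delta$. Finally, $|J|\le1$ and (F2) give
$$\mathbb EJ\ge\mathbb EJ^2-2\delta-2\Pr[\text{not near}]\ge1/(4m).\qquad\square$$

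### 3.4 From Order to Magnitude

On near pairs, $J$ may be much larger than its mean. We remove this difficulty by revealing $x$ and $w$ gradually, and stopping when the high moments of the score cease to grow.

Call a coupling *tame* if its energy is at most $e^p$ and $\Pr[|z\cdot v|>\varepsilon n/4]\le\eta$. Write $\mathbb E_S$ for expectation under the jointly Gaussian coupling with $\mathbb E\,zv^T=S$. Put $q=2\lceil n\varepsilon^2/h^5\rceil$, so that $2q\le p$ by (1).

**Claim 3.7.** *There are $F,G:\mathbb R^n\to\mathbb R^m$, with $\|F\|\le1$ and $\|G\|\le8m$, such that $K(z,v)=F(z)\cdot G(v)$ satisfies:*

- *(a) $\mathbb EK=1$.*
- *(b) $\mathbb E_\pi|K|\le12$ for every tame coupling $\pi$.*
- *(c) $\|K\|_{2q}\le5$.*
- *(d) $\mathbb E_{t\Pi}K\le1/2$ for $t=\pm20\varepsilon h$ and every orthogonal projector $\Pi$ of rank at least $n/2$.*

*Proof.* Write each of $x,w$ as a sum of $h$ independent $\mathcal N(0,I/h)$ increments, with partial sums $x_s,w_s$. Define
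$$J_s=\mathbb E[J\mid x_s,w_s],\qquad E_s=\{|x_s\cdot w_s|\le s\varepsilon n/(2h)\},\qquad a_s=\|J_s\mathbf 1_{E_s}\|_p.$$
We have $a_0\ge1/(4m)>2^{-h}$ and $a_h\le1$. Let $s<h$ be the first index with $a_{s+1}\le2a_s$. Then $a:=a_s\ge1/(4m)$.

The measure $|J_s|^p\mathbf 1_{E_s}\,d\Pr$ has total mass $a^p$. It gives mass at most $(a/2)^p$ to each of these three events:

1. $\mathbb E[|J_{s+1}|^p\mathbf 1_{E_{s+1}}\mid x_s,w_s]>4^p|J_s|^p$.
2. $|J_s|<a/2$.
3. $\mathbb E[V\mid x_s,w_s]>\sqrt\delta$, or $\max(\|x_s\|,\|w_s\|)>2\sqrt n$.

The first has mass at most $4^{-p}a_{s+1}^p$, and the bound for the second is immediate. The third has probability at most $\sqrt\delta+2e^{-cn}\le e^{-L/h^2}\le(a/2)^p$.

Fix $(x_s,w_s)\in E_s$ outside all three events. Write the next increments as $z/\sqrt h$ and $v/\sqrt h$, and let $K=J_{s+1}/|J_s|$. The later increments of $x$ and $w$ are independent, so $K$ factors as required. By construction,
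$$\|K\mathbf 1_{E_{s+1}}\|_p\le4.\tag{2}$$

Now give $(z,v)$ any coupling, keeping the later increments independent. Except with probability $Ce^{-cn\varepsilon^2/h^2}\le\eta$,
$$\text{both }x_{s+1}\cdot w_{s+1}\text{ and }x\cdot w\text{ are within }\frac{\varepsilon n}{4h}\text{ of }x_s\cdot w_s+\frac{z\cdot v}h.\tag{3}$$
Indeed, each difference has at most four terms. Each term pairs a Gaussian of covariance at most $I$ with an independent vector whose norm is $O(\sqrt n)$ except with probability $e^{-cn}$.

(a) For independent $z,v$, (3) makes $x,w$ near except with probability $2\eta$. So $J_s\ge-\sqrt\delta-2\eta$. As $|J_s|\ge1/(8m)$, we get $J_s>0$ and $\mathbb EK=1$.

(b) For tame $\pi$, (3) gives $\Pr_\pi[E_{s+1}^c]\le2\eta$. Interpolating between $L^1$ and $L^2$, the density of $\pi$ has $L^{p/(p-1)}$ norm at most $e$. Hölder's inequality and (2) give $\mathbb E_\pi|K|\le4e+16m\eta\le12$.

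(c) The independent coupling is tame, so $\|K\|_{2q}\le4+8m(2\eta)^{1/(2q)}$. This is at most $5$ because $\eta^{1/(2q)}\le e^{-h^2/8}$.

(d) Here $|\operatorname{tr}(t\Pi)|/h\ge10\varepsilon n$. By (F2) and (3), $x,w$ are far except with probability $2\eta$. By (1), the energy is at most $e^{2t^2n}\le\delta^{-1/4}$. Cauchy–Schwarz then bounds the conditional expected violation by $\delta^{1/8}$. Hence $\mathbb E_{t\Pi}K\le8m(\delta^{1/8}+2\eta)\le1/2$. $\square$

### 3.5 The Quadratic Part of the Score

Expand $F=\sum F_r$ and $G=\sum G_r$ by Hermite degree. Write
$$F_2(z)=\sum_{ij}a_{ij}(z_iz_j-I_{ij}),\qquad G_2(v)=\sum_{kl}b_{kl}(v_kv_l-I_{kl}),$$
where $a_{ij}=a_{ji}$ and $b_{kl}=b_{lk}$ lie in $\mathbb R^m$. Define the tensor $T_{ijkl}=a_{ij}\cdot b_{kl}$. As a matrix with rows $ij$ and columns $kl$, it has rank at most $m$. We use the convention $(S\otimes S')_{ijkl}=S_{ik}S'_{jl}$.

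The far pairs force $T$ to have a large trace on every large subspace.

**Claim 3.8.** *Every orthogonal projector $\Pi$ of rank at least $n/2$ satisfies $\varepsilon^{-2}\lesssim|\langle T,\Pi\otimes\Pi\rangle|$.*

*Proof.* Let $\psi(t)=\mathbb E_{t\Pi}K$. The Hermite expansion gives $\psi(t)=\sum\psi_rt^r$, with $|\psi_r|\le8m$, $\psi_0=1$ and $\psi_2=2\langle T,\Pi\otimes\Pi\rangle$.

The pointwise power $K^q$ is a kernel of rank at most $D=\binom{m+q}q\le(e(1+m/q))^q$. Expand it by singular values in Gaussian $L^2$ and apply Cauchy–Schwarz to each term. For $|t|<1$, this bounds $\mathbb E_{t\Pi}K^q$ by the sum of the singular values, which is at most $\sqrt D\,\|K^q\|_2$. Since $q$ is even, (c) gives
$$|\psi(t)|\le\Gamma:=5\sqrt{e(1+m/q)}.$$
As $m/n\le\varepsilon^{-4}$, we have $\Gamma\lesssim\varepsilon^{-3}$.

Take $t=20\varepsilon h$. By (d), Taylor's theorem and Lemma 3.3,
$$\tfrac12\ge\tfrac12\big(\psi(t)+\psi(-t)\big)\ge1+\psi_2t^2-Ch^4\Gamma t^4.$$
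The error term is $\lesssim\varepsilon\le h^{-A}$, so it is below $1/4$ when $A$ is large enough. Thus $|\psi_2|\ge1/(4t^2)$. $\square$

The near pairs force many other contractions of $T$ to be small. Put $\kappa=\sqrt{p/(4n)}$, so that $\varepsilon\le\kappa\le1/2$ by (1). Define
$$\mathcal S=\{S:\|S\|_{op}\le\kappa,\ |\operatorname{tr}S|\le\varepsilon n/20\}.$$
For a tensor $Q$, let $Q(z,v)$ be the matrix with entries $\sum_{jl}Q_{ijkl}z_jv_l$.

**Claim 3.9.** *For every $S'\in\mathcal S$ and every measurable $S(z,v)$ with values in $\mathcal S$,*
$$\big|\mathbb E_{S'}\langle T(z,v),S(z,v)\rangle\big|\lesssim1.$$
*In particular, $|\langle T,S\otimes S'\rangle|\lesssim1$ for all $S,S'\in\mathcal S$.*

*Proof.* Draw a Gaussian pair $(z_2,v_2)$ with cross-covariance $S'$. Given that pair, draw a Gaussian pair $(z_1,v_1)$ with cross-covariance $S(z_2,v_2)$. Each of $z_1,v_1$, taken alone, is standard Gaussian and independent of $(z_2,v_2)$. Relative to four independent vectors, the joint density has second moment at most $e^{4\kappa^2n}=e^p$.

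For signs $\xi,\xi'$, put $z=(z_1+\xi z_2)/\sqrt2$ and $v=(v_1+\xi'v_2)/\sqrt2$. With fresh independent Gaussians $z',v'$ and $|\alpha|,|\beta|\le1/2$, consider the coupling
$$\big(\alpha z+\sqrt{1-\alpha^2}\,z',\ \ \beta v+\sqrt{1-\beta^2}\,v'\big).$$
Its energy is at most $e^p$ by Jensen's inequality. Its inner product is at most $\varepsilon n/4$ in absolute value except with probability $Ce^{-cn\varepsilon^2}$, by (F2) applied to each term. So it is tame, and (b) gives
$$\Big|\sum_{r,r'}\alpha^r\beta^{r'}\,\mathbb E\,F_r(z)\cdot G_{r'}(v)\Big|\le12.$$
Every coefficient is at most $8m$ in absolute value. Applying Lemma 3.3 in $\alpha$ and then in $\beta$ yields $|\mathbb E\,F_2(z)\cdot G_2(v)|\lesssim1$. The claim follows by taking expectations in
$$\sum_{\xi,\xi'}\xi\xi'\,F_2(z)\cdot G_2(v)=4\,z_1^T\,T(z_2,v_2)\,v_1.\qquad\square$$

### 3.6 Low Rank Forces a Small Trace

A *flattening* of a tensor, such as $ij|kl$, is the matrix obtained by splitting its indices into row indices and column indices. We call $ij|kl$, $ik|jl$ and $il|jk$ the three *pairings*.

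**Claim 3.10.** *Some orthogonal projector $\Pi$ of rank at least $n/2$ satisfies*
$$|\langle T,\Pi\otimes\Pi\rangle|\lesssim\sqrt{n/L}+\sqrt{m/L}+\sqrt m/(n\varepsilon^2).$$

*Proof.* We split $T$ into pieces, discard a few directions, and bound what remains of each piece.

**Decomposition.** Let $H_{jl}=\frac1n\sum_iT_{ijil}$ and $T'=T-I\otimes H$. Then $T'(z,v)$ is the traceless part of $T(z,v)$.

If $U$ is orthogonal, then $\frac\kappa2\big(U-\frac{\operatorname{tr}U}nI\big)\in\mathcal S$. Choose $U=U(z,v)$ to attain the nuclear norm of $T'(z,v)$, and use Claim 3.9 with $S'=0$. This gives $\mathbb E\|T'(z,v)\|_*\lesssim1/\kappa$. By (F3), the same bound holds in $L^2$.

For any tensor $Q$, apply the matrix inequality in (F3) first in $z$ and then in $v$. It shows that $(\mathbb E\|Q(z,v)\|_{op}^2)^{1/2}\lesssim\omega(Q)$, where $\omega(Q)$ is the largest operator norm among the flattenings
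$$i|jkl,\qquad k|ijl,\qquad ij|kl,\qquad il|jk.$$
Hence $\langle T',Q\rangle=\mathbb E\langle T'(z,v),Q(z,v)\rangle\lesssim\omega(Q)/\kappa$. By duality, $T'$ is a sum of four tensors, each of nuclear norm $\lesssim1/\kappa$ in the corresponding flattening.

Next write $H=\gamma I+H_0$ with $H_0$ traceless. Use Claim 3.9 with $S=\varepsilon I/20$. Taking $S'=\varepsilon I/20$, and then a traceless $S'$ chosen as above, gives
$$|\gamma|\lesssim\frac1{n^2\varepsilon^2},\qquad\|H_0\|_*\lesssim\frac1{\kappa\varepsilon n}.\tag{4}$$
So $I\otimes H_0$ has nuclear norm $\sqrt n\|H_0\|_*\lesssim1/\kappa$ in the flattening $j|ikl$.

Let $\sigma$ exchange the indices $k$ and $l$. The tensor $\gamma\,\sigma(I\otimes I)$ has nuclear norm $|\gamma|n\lesssim1$ in the pairing $il|jk$. Subtracting it from the piece with that pairing, we obtain
$$T=\gamma\big(I\otimes I+\sigma(I\otimes I)\big)+X+Z+W.\tag{5}$$
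Here, for some $\lambda\lesssim1/\kappa\lesssim\sqrt{n/L}$:

- $X$ is a sum of three tensors, each of nuclear norm at most $\lambda$ in a flattening that isolates one index.
- $Z$ has nuclear norm at most $\lambda$ in $ij|kl$.
- $W$ has nuclear norm at most $\lambda$ in $il|jk$.

**Discarding heavy directions.** Take the singular value decomposition $\sum_r\lambda_rP_r\otimes Q_r$ of each of these five tensors in its own flattening. For a piece of $X$, the $P_r$ are vectors, and we call $\sum\lambda_rP_rP_r^T$ its *marginal*. For $Z$ and $W$, the factors are $n\times n$ matrices, and there is one marginal for each index:
$$\sum\lambda_rP_rP_r^T,\quad\sum\lambda_rP_r^TP_r,\quad\sum\lambda_rQ_rQ_r^T,\quad\sum\lambda_rQ_r^TQ_r.$$

These eleven marginals are positive semidefinite, with trace at most $\lambda$. Let $\Pi$ project onto the orthogonal complement of all their eigenvectors with eigenvalue above $25\lambda/n$. Its rank is at least $n-11n/25\ge n/2$.

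A bar will denote applying $\Pi$ to all four indices. This commutes with $\sigma$. The marginals formed from the projected factors have trace at most $\lambda$ and operator norm at most $25\lambda/n$. A piece of $X$ with marginal $D$ has, after projection, squared Frobenius norm at most $\operatorname{tr}(\Pi D^2)\le25\lambda^2/n$. Hence
$$\|\bar X\|_F\le15\lambda/\sqrt n.\tag{6}$$

**Different pairings are nearly orthogonal.** Let $P_r,Q_r$ be the projected factors of $W$, and $P'_s,Q'_s$ those of $Z$. By Cauchy–Schwarz,
$$\Big|\sum_{ijkl}(P_r)_{il}(Q_r)_{jk}(P'_s)_{ij}(Q'_s)_{kl}\Big|\le\|P_r^TP'_s\|_F\,\|Q_rQ'_s\|_F.$$
The sum $\sum_{r,s}\lambda_r\lambda'_s\|P_r^TP'_s\|_F^2$ is the trace of a product of two marginals, so it is at most $25\lambda^2/n$. The same holds for the second factor. A second use of Cauchy–Schwarz gives $|\langle\bar W,\bar Z\rangle|\le25\lambda^2/n$.

This argument applies to any two distinct pairings. It therefore gives the same bound for $\langle\bar W,\sigma\bar Z\rangle$, and for $\langle\bar W,\sigma\bar W\rangle$, since $\sigma\bar W$ has the pairing $ik|jl$.

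Because $\sigma T=T$, equation (5) implies
$$\bar W=\sigma\bar W+(\sigma\bar Z-\bar Z)+(\sigma\bar X-\bar X).$$
Taking the inner product with $\bar W$ and using (6),
$$\|\bar W\|_F^2\le75\lambda^2/n+30(\lambda/\sqrt n)\|\bar W\|_F.$$
Thus $\|\bar W\|_F\le C\lambda/\sqrt n$.

**The trace.** We now have $\bar T=\bar Z+Y$ with $\|Y\|_F\le2|\gamma|n+C\lambda/\sqrt n$. View these tensors as matrices in the pairing $ij|kl$. Let $P$ project onto the range of $\bar T$, which has dimension at most $m$. Then
$$|\langle T,\Pi\otimes\Pi\rangle|=|\operatorname{tr}\bar T|=|\operatorname{tr}P\bar T|\le\|\bar Z\|_*+\sqrt m\,\|Y\|_F.$$
The claim follows from (4) and $\|\bar Z\|_*\le\lambda\lesssim\sqrt{n/L}$. $\square$

## 4 Results

We now finish the lower bound and describe its consequences.

**Proof of Theorem 3.2, part 2.** Apply Claim 3.8 to the projector from Claim 3.10. By (1), $m\le m^*/h^{2A}$ and $\varepsilon\le h^{-A}$,
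$$\varepsilon^{-2}\lesssim\sqrt{n/L}+\sqrt{m/L}+\frac{\sqrt m}{n\varepsilon^2}\le4h^{-A}\varepsilon^{-2}.$$
The power of $h$ hidden in $\lesssim$ is independent of $A$, so this is false for a large enough constant $A$. Hence $M(d,N,\varepsilon)\ge\lfloor m^*/h^{2A}\rfloor-1$ when $\varepsilon\le h^{-A}$. Otherwise $L\ge m^*/h^{4A}$, and Claim 3.5 applies. $\square$

**When the quadratic embedding can be compressed.** For unrestricted $N$, the optimal dimension is $\min\{d^2,d/\varepsilon^4\}$ up to logarithms. A polynomial saving over the embedding of [1] is therefore possible exactly when the error is polynomially larger than $d^{-1/4}$. A random point lies at distance about $d^{-1/2}$ from a hyperplane. At that error, $\exp(\operatorname{polylog}d)$ points and queries already force dimension $d^2/\operatorname{polylog}d$.

**Codes for active learning.** Ranking by Hamming distance between $m$-bit codes is an embedding in $\mathbb R^m$. So the theorem applies to learned and asymmetric codes that must give an $\varepsilon$-accurate selection from every sub-pool. Under the stated condition on $N$, such codes can be shorter than the random codes of Sec. 3.2 by at most a polylogarithmic factor in the worst case. This holds even if all future classifiers are known during training.

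**Conclusions.** We determined the dimension needed to reduce hyperplane ranking to point ranking, up to a polylogarithmic factor, when $\ln N$ exceeds a fixed power of $\log m^*$. The result concerns embeddings, and does not bound the query time of general data structures. Removing the logarithmic gap and treating smaller $N$ remain open.
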